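# Nice guys in tall hierarchies: elimination tournaments with sabotage and any number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does a refusal to sabotage still help a career when the ladder has many rungs? Klunover (2020) showed that it does in the interior equilibria of a four-player elimination tournament. For Tullock matches with exponent at most one, this paper extends his result to any number of stages and any nonnegative stage prizes. If each opening match pairs a saboteur (a hawk) with a non-saboteur (a dove), then in every interior Markov equilibrium a dove is the favorite whenever she meets a hawk before the final. The same holds for every seeding, provided that the matches of an all-hawk tournament have interior equilibria. When stakes are large and the cost of sabotage grows fast enough, the equilibrium exists and is unique. If the stakes also stay bounded and the opening matches are paired as above, the probability of a hawk champion falls exponentially in the number of stages. With probit matches, an equilibrium favoring doves exists under smooth noise, sufficiently costly sabotage and a regularity condition, whereas uniform noise can make a hawk the favorite.

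## 1. Introduction

Reaching the top of a firm or a party takes many promotions, and at each of them a candidate may face a rival who is prepared to undermine her. If such rivals have an edge, a tall hierarchy will fill its highest posts with them. If the edge lies with those who refuse to sabotage, the same hierarchy will screen saboteurs out. Which of the two happens?

The closest earlier work is Klunover (2020), whose model is used here. In the terminology he adapts from Lazear (1989), hawks can sabotage and doves never do. His main result concerns two semifinals, each between a hawk and a dove: in an interior subgame perfect equilibrium (SPE), with either the Tullock or the probit contest success function (CSF), the champion is a dove with probability above one half. The mechanism he identifies is that a hawk expects to pay for sabotage in the final. She therefore values a place in it less than a dove does, and competes less hard for that place.

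His argument relies on the two finalists having the same amount at stake. With three or more stages, two new effects appear. A hawk with a lower stake than her rival sabotages less, which saves part of the cost that put her at a disadvantage. In addition, a player's type alters the incentives in the parallel matches, and hence the rivals she will meet later. Both effects can accumulate over the stages.

This paper shows that with the Tullock CSF they do not overturn the doves' advantage. The tournament has $2^n$ players and an arbitrary nonnegative prize at each stage. There are four results.

1. In every interior Markov SPE, a dove is the favorite whenever she meets a hawk before the final. Prizes need not be large and sabotage need not be small. For Klunover's seeding nothing further is assumed. For a general seeding, the intermediate matches of the all-hawk tournament must have interior equilibria.
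2. Under an additional participation condition, for Klunover's seeding and for random seeding, the doves' gain in log-odds is determined up to an absolute constant factor. It is bounded when there is a single prize, and it grows linearly in $n$ when the stakes stay bounded.
3. Under a growth condition on the cost of sabotage, which is necessary for interior play, the SPE exists and is unique once the stakes exceed a threshold independent of $n$. Uniqueness holds among all strategies, including mixed and history-dependent ones.
4. With the probit CSF and smooth noise, an equilibrium favoring doves exists for any given $n$, provided that sabotage is sufficiently costly and the all-dove tournament has a strict interior equilibrium. A sixteen-player example shows that smoothness cannot be dropped.

The many-stage tournament with a prize at each level is due to Rosen (1986). Stracke et al. (2014) study selection by ability in promotion contests, and Brown and Minor (2014) study how a prospective rival affects current play. Sabotage over time is analyzed by Amegashie and Runkel (2007), where it is aimed at future rivals, and by Gürtler and Münster (2010) and Ishida (2012), where early success attracts it. Chowdhury and Gürtler (2015) survey the field. I know of no earlier extension of Klunover's result beyond two stages.

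Section 2 sets out the game. Section 3 states the results on winning probabilities, and Section 4 those on existence. Section 5 contains two examples and Section 6 closing remarks. The proofs are collected in the appendix.

## 2. The model

There are $n\ge2$ stages and $2^n$ risk-neutral players in a fixed bracket. In each stage, the players in positions $2m-1$ and $2m$ meet in match $m$, whose winner takes position $m$ in the next stage. Winning a match in stage $k$ pays $w_k\ge0$, with $w_n>0$. The loser leaves the game. The matches of a stage are simultaneous, their outcomes are independent given the actions, and past play is observed. Klunover's game has $n=2$ and $w_1=0$.

Types are common knowledge, and their initial arrangement is the *seeding*. A match between a hawk and a dove is *mixed*. A seeding is *paired* if all first-stage matches are mixed.

In a match against $j$, player $i$ chooses productive effort $x_i\ge0$ at cost $x_i$. A hawk also chooses sabotage $s_i\ge0$ at cost $c(s_i)$, whereas a dove has $s_i=0$. Effective effort is $b_i=\max\{0,x_i-s_j\}$. Except in Proposition 4 and Example 2, player $i$ wins with the probability proposed by Tullock (1980),

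$$p(b_i,b_j)=\frac{b_i^r}{b_i^r+b_j^r},\qquad p(0,0)=\tfrac12,\qquad 0<r\le1. \tag{1}$$

The cost $c$ is $C^1$ on $[0,\infty)$ with $c(0)=c'(0)=0$. On $(0,\infty)$ it is $C^2$ with $c''>0$, and $c'$ takes the value 1. Put

$$\sigma=c'^{-1}(1),\qquad \kappa=c(\sigma),\qquad \tau=\sigma+\kappa,\qquad \lambda=\frac{2-r}{4}. \tag{2}$$

Convexity gives $\kappa<\sigma$, so $\kappa<\tau/2$.

The *state* $\theta$ lists the survivors' types by position, with $\theta_i=1$ for a hawk and $\theta_i=0$ for a dove. It is *feasible* if some sequence of match outcomes leads to it. An SPE is *interior* if it is pure and both effective efforts are positive in every match. It is *Markov* if the action taken in each position depends only on the stage and the state.

## 3. Main Results

Fix an interior Markov SPE. Let $U_i^k(\theta)$ be the expected payoff from stage $k$ onward in position $i$, with $U^{n+1}=0$. A player's *stake* is the value to her of winning her current match. In match $m$ of stage $k$, the stakes of a hawk and a dove are respectively

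$$A=w_k+\mathbb E\,U_m^{k+1}(1,\theta'_{-m}),\qquad B=w_k+\mathbb E\,U_m^{k+1}(0,\theta'_{-m}), \tag{3}$$

where $\theta'_{-m}$ lists the types that win the parallel matches. The following formulas are known (see Nti, 1999, and Klunover, 2020).

**Lemma 1** *In an interior equilibrium of a match in which $i$ has stake $X$ and $j$ has stake $Y$, both stakes are positive, $i$ wins with probability $p=X^r/(X^r+Y^r)$, and $b_i=rXp(1-p)$. If $i$ is a hawk, then $c'(s_i)=X/Y$. The payoff of $i$ is $\varphi(X,Y)-s_j-c(s_i)$, where*

$$\varphi(X,Y)=Xp\,(1-r(1-p))$$

*is increasing in $X$ and decreasing in $Y$.*

For $0<A\le B$, define

$$\Delta=B-A,\qquad \varepsilon=\frac{B^r}{A^r+B^r}-\frac12,\qquad g=B(\varepsilon+r\varepsilon^2),\qquad d=A(\varepsilon-r\varepsilon^2).$$

With $s=c'^{-1}(A/B)\le\sigma$, the payoffs in Lemma 1 become

$$\begin{cases}\lambda B&\text{for a dove facing a dove,}\\ \lambda B+g-s&\text{for a dove facing a hawk,}\\ \lambda A-d-c(s)&\text{for a hawk facing a dove,}\\ \lambda A-\tau&\text{for a hawk facing a hawk.}\end{cases} \tag{4}$$

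In particular, when all survivors are hawks, the stake in stage $k$ is $V_k$, where

$$V_n=w_n,\qquad V_k=w_k+\lambda V_{k+1}-\tau. \tag{5}$$

**Condition H** *For every $k$ with $1<k<n$, a match between two hawks with common stake $V_k$ has an interior equilibrium.*

If every first-stage match contains a hawk, the all-hawk state is feasible from stage 2 onward. Condition H then follows from the existence of an interior Markov SPE. It is therefore no restriction for a paired seeding.

The main result is the following.

**Proposition 1** *Let the CSF be (1), and take any $n\ge2$, any prizes and any seeding. If Condition H holds, every interior Markov SPE has the following properties.*

*(a) In every mixed match before the final,*

$$\frac{\kappa}{11}\le B-A\le24\kappa, \tag{6}$$

*so the dove wins with probability greater than one half. All other matches are even.*

*(b) Each dove becomes champion with probability at least $2^{-n}$, and each hawk with probability at most $2^{-n}$. The inequality is strict for every player whose half of the bracket contains both types.*

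*In particular, with a paired seeding, the champion is a dove with probability greater than one half in every interior Markov SPE.*

For $n=2$, Condition H is empty, and every interior SPE is Markov because Lemma 1 determines play in the final. Proposition 1 thus contains the Tullock case of Klunover's Proposition 1.

The proof deals separately with the two effects described in the introduction. A hawk who economizes on sabotage against a dove must lose nearly as much in other ways, since otherwise a hawk facing a hawk could profitably imitate her. This keeps her loss in each match at or above $11\kappa/12$. The effect of the parallel matches is measured against a benchmark in which all matches are even and sabotage is free. It never exceeds $9\kappa/11$, however many matches there are. The constants in (6) have not been optimized.

Because (6) is uniform in the number of stages, it also gives the size of the advantage. Write $\operatorname{logit}q=\ln(q/(1-q))$, and let $P$ be the probability that the champion is a dove.

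**Proposition 2** *Let the CSF be (1), and assume Condition H and $\lambda V_1\ge\tau$. Either let the seeding be paired and put $q=1/2$, or let each player be drawn independently as a dove with probability $q\in(0,1)$ before play begins. If an interior Markov SPE is played for each realized seeding, then*

$$\frac{S}{56}\le\operatorname{logit}P-\operatorname{logit}q\le27S,\qquad\text{where } S=r\kappa\sum_{k=1}^{n-1}\frac1{V_k}. \tag{7}$$

The condition $\lambda V_1\ge\tau$ says that the all-hawk tournament gives its entrants a nonnegative payoff. For fixed $r$, $c$ and $q$, along any sequence of tournaments covered by Proposition 2,

$$P\to1\quad\text{if and only if}\quad\sum_{k<n}1/V_k\to\infty.$$

With a single prize, (5) gives $V_{k+1}\ge2V_k$. Hence $S\le2r\kappa/V_1\le1/4$, and $P$ stays bounded away from one. Rewards at the intermediate ranks are therefore needed for a hierarchy to screen hawks out.

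## 4. Existence

The next result supplies the equilibria to which Propositions 1 and 2 apply. Let $V_*=\min_kV_k$.

**Proposition 3** *Let the CSF be (1), and suppose that $\lim_{s\to\infty}c'(s)>(2+r)/r$. There are constants $\bar V$ and $K$, depending only on $r$ and $c$, with the following property. If $V_*\ge\bar V$, then for every $n$ and every seeding the tournament has exactly one SPE, even when mixed and history-dependent strategies are allowed. This SPE is interior and Markov, Condition H holds, and $\lambda V_1\ge\tau$. In every mixed match of stage $k$,*

$$\left|B-A-2\kappa\,(1-2^{k-n})\right|\le K/V_*. \tag{8}$$

*If instead $\lim_{s\to\infty}c'(s)\le(2+r)/r$, no seeding that contains a hawk has an interior SPE.*

With a single prize, $V_*\ge\bar V$ holds whenever $w_n\ge\lambda^{1-n}(\bar V+2\tau)$. Klunover's Proposition 2 is the corresponding statement for $n=2$, with uniqueness among interior pure equilibria. The last part of Proposition 3 shows that the growth condition is needed there as well.

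Klunover leaves general existence for the probit CSF unproved. This CSF is

$$p(b_i,b_j)=G\big(f(b_i)-f(b_j)\big), \tag{9}$$

where $G$ is a distribution function with $G(z)+G(-z)=1$. Here $f$ is continuous on $[0,\infty)$, and on $(0,\infty)$ it is $C^2$ with $f'>0>f''$. To vary the cost of sabotage, let $c_\eta(s)=\eta\,c(s/\eta)$. A smaller $\eta$ makes sabotage more costly.

**Proposition 4** *Let the CSF be (9), with $G$ of class $C^2$, and suppose that $c'(s)\to\infty$. Fix $n$ and the prizes. Assume that the all-dove tournament has an interior Markov SPE in which each effort is the unique best response in its match. If the cost of sabotage is $c_\eta$ and $\eta$ is sufficiently small, then every seeding has an interior Markov SPE in which*

$$B-A=2\eta\kappa\,(1-2^{k-n})+o(\eta)$$

*in each mixed match of stage $k$. In this SPE the dove is the favorite in every mixed match before the final, and conclusion (b) of Proposition 1 holds.*

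## 5. Examples

In Example 1, a tall hierarchy with Tullock matches selects a dove almost certainly. Example 2 shows that Proposition 1(a) has no unrestricted probit counterpart.

**Example 1** Let $c$ satisfy the growth condition of Proposition 3, and fix $V\ge\bar V$. Following Rosen (1986), pay the same increment at each stage before the final and a larger one at the top:

$$w_k=(1-\lambda)V+\tau\quad(k<n),\qquad w_n=V.$$

Then $V_k=V$ for all $k$, and the SPE is unique for every $n$. With a paired seeding, (7) gives

$$1-P\le\exp\left(-\frac{(n-1)r\kappa}{56V}\right).$$

Doves need not be numerous for $P$ to approach one. With random seeding and $q=e^{-\nu n}$, where $0<\nu<r\kappa/(56V)$, their expected share of the entrants vanishes, and yet (7) gives $P\to1$.

**Example 2** As in Klunover's second example, let the noise be uniform and $f$ a square root. Specifically, individual noise is uniform on $[-\frac12,\frac12]$, so that $G'(z)=\max\{0,1-|z|\}$, and $f(b)=\sqrt{2b}$. Sabotage costs $s^2/(2\eta)$. Let $n=4$, $\gamma=0.98$, $w_4=\gamma$ and $w_k=\gamma(1+\gamma)/2$ for $k<4$.

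In terms of $e=f(b)$, a player with stake $X<1$ maximizes $XG(e-e_j)-e^2/2$, which is strongly concave. With stakes $A\le B<1$, the first-order conditions give $e=X/(1+\Delta)$ for $X\in\{A,B\}$. The payoffs before deducting sabotage and its cost are

$$\varphi(A,B)=\frac{A(1-A)}{2(1+\Delta)^2},\qquad \varphi(B,A)=B-\frac{B(1+B)}{2(1+\Delta)^2}. \tag{10}$$

Thus all stakes in the all-dove tournament equal $\gamma$.

Steps 1 and 2 in the proof of Proposition 4 use the smoothness of $G$ only to obtain efforts that are Lipschitz in the stakes and the bound (A.8). Here the efforts are explicit, and (A.8) follows from strong concavity and the Lipschitz continuity of $G'$. So for small $\eta$ every seeding, including the all-hawk one, has an interior Markov SPE with stakes $\gamma+O(\eta)$.

Consider the seeding that consists of one hawk, then three doves, then twelve hawks. Only the first match of each stage can be mixed. The winner of the opening match meets a dove in stage 2 and, if she keeps winning, hawks in stages 3 and 4. Let $\Delta_k=B-A$ in the first match of stage $k$. Then $\Delta_3=\eta/2$. Sabotage is $\eta+O(\eta^2)$ and costs $\eta/2+O(\eta^2)$, so expanding (10) gives

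$$\Delta_2=\left(\tfrac12+\gamma^2\right)\Delta_3+\tfrac\eta2+O(\eta^2),\qquad \Delta_1=\left(\tfrac12-\gamma^2\right)\Delta_2+\tfrac\eta2+O(\eta^2).$$

Therefore

$$\Delta_1=\left(\tfrac74-\gamma^2-\gamma^4\right)\tfrac\eta2+O(\eta^2).$$

Since $\gamma^2+\gamma^4>1.88$, this is negative for small $\eta$, and the hawk is the favorite in the opening match. The kink in $G'$ makes an even match markedly more expensive than an uneven one, and it is the dove who would face an even match next.

## 6. Conclusion

With Tullock matches, the advantage that Klunover found for ethical players holds in hierarchies of any height, under the conditions of Proposition 1. Its size depends on how rewards are spread over the ranks: a single prize keeps it bounded, while suitable rewards at every level let it compound. Two questions remain open. One is whether Proposition 1 holds for non-Markov equilibria when the stakes are too small for Proposition 3. The other is whether Condition H can be dropped for seedings in which two doves meet in the first stage.

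## Appendix

**Proof of Lemma 1.** Both effective efforts are positive, so the first-order conditions for productive effort are

$$rXp(1-p)=b_i,\qquad rYp(1-p)=b_j.$$

Hence $X,Y>0$ and $b_i/b_j=X/Y$. The marginal benefit of sabotage to $i$ is $rXp(1-p)/b_j=X/Y>c'(0)$, so a hawk sets $c'(s_i)=X/Y$. The payoff follows from $x_i=b_i+s_j$. Monotonicity holds because $p(1-r+rp)$ is increasing in $p$. QED

The proof of Proposition 1 uses two auxiliary lemmas.

**Lemma 2** *Let $0<A\le B$ and $y=\Delta/A$. Then $\varepsilon\le ry/4$ and $0\le d\le r\Delta/4$. If $y\le36\lambda/11$, then also*

$$\lambda\Delta+g\le\tfrac23\Delta,\qquad \lambda\Delta+g+d\le\tfrac56\Delta,\qquad \sigma-s\le3\kappa.$$

*Proof.* Put $t=\ln(1+y)$, so that $\varepsilon=\frac12\tanh(rt/2)$. Then $\varepsilon\le rt/4\le ry/4$, and $0\le d\le A\varepsilon\le r\Delta/4$.

Now let $y\le36\lambda/11$, which implies $y<2$ and $ry<1$. We have $\varepsilon\le\frac12\tanh(t/2)=y/(4+2y)$ and $Bt\le\Delta(1+y/2)$. Hence

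$$g\le\frac{r\Delta}4\Big(1+\frac y2\Big)\Big(1+\frac{ry}{4+2y}\Big)=\frac{r\Delta}{4}\big(1+(1-\lambda)y\big).$$

The first inequality follows, because $\lambda+r/4=1/2$ and

$$\frac{r(1-\lambda)y}4\le\frac{9r(4-r^2)}{176}\le\frac{27}{176}<\frac16.$$

Next, $g+d=(A+B)\varepsilon+r\varepsilon^2\Delta$ and $A+B=\Delta\coth(t/2)$. Using $z\coth z\le1+z^2/3$,

$$g+d\le\Delta\Big(\frac r2+\frac{rt^2}{24}+\frac{rt^2}{16}\Big).$$

Here $rt^2\le ry^2/(1+y)\le2/3$, so the last two terms in parentheses sum to less than $1/12$. Since $\lambda+r/2\le3/4$, the second inequality follows.

Finally, convexity gives $\kappa\ge c'(s)(\sigma-s)=(\sigma-s)/(1+y)$, which yields the third. QED

**Lemma 3** *Suppose that two hawks with common stake $V$ have an interior equilibrium, and so do a hawk and a dove with respective stakes $A<B$. If $A\ge\rho V$ for some $\rho\in(0,1]$, then $d+c(s)\ge\rho\kappa$.*

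*Proof.* Let $b_H$ and $b_D$ be the effective efforts in the mixed match. With $t=\ln(B/A)$, Lemma 1 gives

$$b_D=\frac{rAe^t}{4\cosh^2(rt/2)}>\frac{rA}4.$$

Put $z=b_D-rA/4>0$. The hawk could choose sabotage $s+z$ and productive effort $rA/4$. This would equalize the effective efforts and pay her $\lambda A-c(s+z)$. Comparison with (4) gives

$$\frac{c(s+z)-c(s)}{z}\ge\frac dz. \tag{A.1}$$

Extend $c$ by zero to negative arguments, which preserves convexity, and put $\omega=V/A\le1/\rho$. In the match between two hawks, each has productive effort $rV/4+\sigma$. One of them could choose sabotage $\max\{0,\sigma-\omega z\}$ and effective effort $\omega b_H$. Her rival's effective effort would then be at most $rV/4+\omega z=\omega b_D$. Since (1) is homogeneous of degree zero, she would obtain at least

$$\omega(\lambda A-d)-\sigma-c(\sigma-\omega z).$$

This cannot exceed $\lambda V-\sigma-\kappa$, so $\kappa-c(\sigma-\omega z)\le\omega d$. As $z/\rho\ge\omega z$, convexity gives

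$$\frac{\kappa-c(\sigma-z/\rho)}{z/\rho}\le\frac dz. \tag{A.2}$$

Suppose that $s<\sigma-z/\rho$. Then each endpoint of $[s,s+z]$ lies strictly below the corresponding endpoint of $[\sigma-z/\rho,\sigma]$, and all four are positive. By strict convexity, the slope in (A.1) is smaller than the slope in (A.2), a contradiction.

Hence $c(s)\ge c(\sigma-z/\rho)\ge\kappa-d/\rho$, and so $d+c(s)\ge d+\rho c(s)\ge\rho\kappa$. QED

**Proof of Proposition 1.**

*Step 1: the benchmark.* For a state $\theta$, let $\bar\theta_m=(\theta_{2m-1}+\theta_{2m})/2$. Define affine functions by $L^{n+1}=0$ and

$$L_i^k(\theta)=\lambda\big(w_k+L_m^{k+1}(\bar\theta)\big)-\sigma\theta_j,$$

where $m$ is the match of position $i$ and $j$ is the rival position. By backward induction, $L_i^k$ does not depend on $\theta_i$, its coefficients on the other coordinates are nonpositive, and their absolute values sum to at most $\sigma/(1-\lambda)$.

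Put $u_k=\lambda V_k-\tau$. The following four statements will be proved for $k=n,\dots,2$, over all positions and all feasible states.

- **(i)** All payoffs $U_i^k(\theta)$ lie in one interval $[\underline U_k,\underline U_k+3\tau]$, where $u_k-r\tau/3\le\underline U_k\le u_k$.
- **(ii)** For a dove, $0\le U_i^k-L_i^k\le8\kappa/\lambda$.
- **(iii)** For a hawk, $\kappa/11\le L_i^k-U_i^k\le3\kappa/\lambda$.
- **(iv)** $U_i^k(0,\theta_{-i})-U_i^k(1,\theta_{-i})\le24\kappa$ whenever both states are feasible.

By (3), statements (ii)–(iv) for stage $k+1$ imply (6) for stage $k$, because $L_m^{k+1}$ does not depend on the type in position $m$.

In the final both stakes equal $w_n$, so $U_i^n=\lambda w_n-\sigma\theta_j-\kappa\theta_i=L_i^n-\kappa\theta_i$. All four statements hold with $\underline U_n=u_n$. Now let $1<k<n$, and assume them for stage $k+1$. Then (6) holds in stage $k$, so the payoffs are given by (4).

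*Step 2: statement (i).* A player can secure a nonnegative payoff by doing nothing, so Condition H implies $\tau\le\lambda V_k$. Put $\alpha=w_k+\underline U_{k+1}$. All stakes of stage $k$ lie in $[\alpha,\alpha+3\tau]$. Since $r\lambda\le1/4$,

$$V_k\ge\alpha\ge V_k-\frac{r\tau}3\ge\frac{11}{12}V_k,\qquad \tau\le\frac{12}{11}\lambda\alpha. \tag{A.3}$$

Thus all of Lemma 2 applies to any pair $A\le B$ in this interval. Let $g^*$ and $d^*$ be the values of $g$ and $d$ at the pair $(\alpha,\alpha+3\tau)$, and set

$$\underline U_k=\lambda\alpha-\max\{\tau,\ d^*+\kappa\}\le u_k.$$

By (4) and the monotonicity of $\varphi$, every payoff lies between $\underline U_k$ and $\varphi(\alpha+3\tau,\alpha)=\lambda\alpha+3\lambda\tau+g^*$. These bounds differ by at most $3\tau$, since Lemma 2 gives

$$3\lambda\tau+g^*+\tau\le3\tau,\qquad 3\lambda\tau+g^*+d^*+\kappa\le\tfrac52\tau+\kappa\le3\tau.$$

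It remains to bound $\underline U_k$ from below. By (A.3), $\lambda\alpha-\tau\ge u_k-\lambda r\tau/3\ge u_k-r\tau/3$. Using $d^*\le3r\tau/4$ and $\kappa\le\tau/2$,

$$\lambda\alpha-d^*-\kappa-\Big(u_k-\frac{r\tau}3\Big)\ge\tau\Big(\frac12-\frac{3r}4+\frac{(1-\lambda)r}3\Big)=\frac{\tau(1-r)(6-r)}{12}\ge0.$$

This proves (i).

*Step 3: the parallel matches.* Fix a feasible state, and let $h_m$ be the probability that a hawk wins match $m$. If the match is not mixed, $h_m=\bar\theta_m$. In every case, (6) and Lemma 2 give

$$0\le\bar\theta_m-h_m\le6r\kappa/\alpha.$$

For a position $i$ in match $m$, define

$$\ell=w_k+L_m^{k+1}(h),\qquad F=\lambda\big(L_m^{k+1}(h)-L_m^{k+1}(\bar\theta)\big).$$

Then $L_i^k=\lambda\ell-\sigma\theta_j-F$. Step 1, (A.3) and $\sigma\le\tau$ imply

$$0\le F\le\frac{\lambda\sigma}{1-\lambda}\cdot\frac{6r\kappa}{\alpha}\le\frac{18}{11}\cdot\frac{r(2-r)^2}{2+r}\,\kappa\le\frac{9}{11}\kappa. \tag{A.4}$$

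For the last inequality, note that $r(2-r)^2<1$ if $r\le3/8$, and $r(2-r)^2\le32/27<(2+r)/2$ if $r\ge3/8$.

Because $L_m^{k+1}$ is affine, $\ell=w_k+\mathbb E\,L_m^{k+1}(\theta')$. Statements (ii) and (iii) for stage $k+1$ therefore give, for a dove and a hawk respectively,

$$0\le\lambda(B-\ell)\le8\kappa,\qquad 0\le\lambda(\ell-A)\le3\kappa. \tag{A.5}$$

*Step 4: statements (ii) and (iii).* By (4), a dove has

$$U_i^k-L_i^k=\lambda(B-\ell)+\Gamma+F, \tag{A.6}$$

where $\Gamma=0$ against a dove and $\Gamma=g+\sigma-s$ against a hawk. Lemma 2 and (6) give

$$0\le\Gamma\le\left(\tfrac23-\lambda\right)24\kappa+3\kappa=(7+6r)\kappa.$$

So (A.6) lies between $0$ and $(16+6r)\kappa$. Since $(16+6r)(2-r)\le32$, this proves (ii).

A hawk has

$$L_i^k-U_i^k=\lambda(\ell-A)+\Lambda-F, \tag{A.7}$$

where $\Lambda=\kappa$ against a hawk and $\Lambda=d+c(s)$ against a dove. Lemma 3, with $V=V_k$ and $\rho=11/12$, gives $\Lambda\ge11\kappa/12$. Lemma 2 gives $\Lambda\le(1+6r)\kappa$. So (A.7) is at least $(\frac{11}{12}-\frac9{11})\kappa>\kappa/11$ and at most $(4+6r)\kappa$. Since $(4+6r)(2-r)\le12$, this proves (iii).

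*Step 5: statement (iv).* The benchmark $L_i^k$ is the same in the states $(0,\theta_{-i})$ and $(1,\theta_{-i})$. The difference in (iv) is therefore (A.6), evaluated in the first state, plus (A.7), evaluated in the second. The match of $i$ is mixed in exactly one of these states, and in that state $A\le\ell\le B$ by (A.5).

If the rival is a hawk, (A.6) is at most $\lambda\Delta+g+3\kappa+\kappa\le20\kappa$, and (A.7) is at most $4\kappa$. If the rival is a dove, (A.6) is at most $9\kappa$, and (A.7) is at most $\lambda\Delta+d+\kappa\le\Delta/2+\kappa\le13\kappa$. In both cases the sum is at most $24\kappa$. This completes the induction.

*Step 6: winning probabilities.* Inequality (6) now holds in stages $1,\dots,n-1$. Stakes are equal in the final and in matches between players of the same type, so Lemma 1 gives (a).

In every match she reaches, a dove wins with conditional probability at least one half and a hawk with conditional probability at most one half. Every sequence of outcomes has positive probability. A player whose half of the bracket contains the other type therefore plays a mixed match before the final with positive probability. This gives (b). QED

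**Proof of Proposition 2.** Because $\lambda V_1\ge\tau$, (A.3) also holds for $k=1$. For every $k<n$, the stakes thus lie between $11V_k/12$ and $V_k+3\tau\le5V_k/2$. By (6), the dove's log-odds $r\ln(B/A)$ in a mixed match lie between

$$\xi_k^-=\frac{2r\kappa}{55V_k}\qquad\text{and}\qquad\xi_k^+=\frac{27r\kappa}{V_k}.$$

Consider two auxiliary processes with the same seeding and an even final. In one, the dove wins each mixed match of stage $k<n$ with log-odds $\xi_k^-$. In the other, she wins with log-odds $\xi_k^+$. Attach an independent uniform variable on $[0,1]$ to each match of the bracket. In all three processes, let the dove win a mixed match when this variable is below her winning probability. By induction on the stage, the set of positions held by doves in equilibrium contains that of the lower process and is contained in that of the upper one.

In an auxiliary process, suppose that the types in a stage are independent, each a dove with probability $a$. Let a dove win a mixed match with probability $p=\frac12+\varepsilon$, and put $\xi=\operatorname{logit}p$. The types in the next stage are again independent, with dove probability $a^2+2a(1-a)p$. The odds of a dove are therefore multiplied by

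$$1+\frac{2\varepsilon}{1-2\varepsilon a}\in\Big[\,2p,\ \frac1{2(1-p)}\Big].$$

Hence the log-odds rise by at most $\xi$, and by at least $\ln(2p)=\xi/2-\ln\cosh(\xi/2)\ge\xi/2-\xi^2/8$.

Since $\kappa/V_k\le1/4$, we have $\xi_k^-<0.01$, so the rise in the lower process is at least $r\kappa/(56V_k)$. With a paired seeding, the first stage produces independent types with log-odds $\xi_1^\pm$, which obey the same bounds. The final leaves the dove probability unchanged. Summing over $k<n$ gives (7). QED

The proof of Proposition 3 begins with a single match. The uniqueness part of the next lemma is the familiar interchangeability argument for strategically zero-sum games (Moulin and Vial, 1978).

**Lemma 4** *Suppose that $\lim_{s\to\infty}c'(s)>(2+r)/r$. There is $V_0$, depending only on $r$ and $c$, such that the following holds for any pair of types. If $X,Y\ge V_0$ and $|X-Y|\le3\tau$, the profile in Lemma 1 is an equilibrium, and there is no other in pure or mixed strategies.*

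*Proof.* As $V_0\to\infty$, the candidate profile satisfies $X/Y\to1$, $b_j/X\to r/4$ and $\varphi(X,Y)/X\to\lambda$ uniformly, and a hawk's sabotage tends to $\sigma$. So for large $V_0$ the candidate payoffs are positive and $s_j\le X/2$.

Define

$$W(X,\beta)=\sup_{b>0}\{Xp(b,\beta)-b\}.$$

For $\beta>0$ the maximand is strictly concave in $b$. The function $W$ is homogeneous of degree one and convex in $\beta$, with $W(X,0)=X$. By the implicit function theorem it is smooth near the ray $\beta=rX/4$. At $\beta=b_j$ it equals $\varphi(X,Y)$ and has slope $-X/Y$.

Let $i$ deviate to $(x',s')$, leaving her rival with effective effort $\beta$. If $x'\ge s_j$, she earns at most $W(X,\beta)-s_j-c(s')$. If $x'<s_j$ and $\beta=0$, the same bound holds because $s_j\le X/2$. If $x'<s_j$ and $\beta>0$, she earns at most zero. By strict concavity, a dove's candidate action is thus her unique best response. The same is true for a hawk provided that

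$$W(X,b_j-z)-W(X,b_j)<c(s_i+z)-c(s_i)\qquad\text{for all } z\in[-s_i,b_j],\ z\ne0.$$

Larger $z$ only adds cost.

Choose $\mu$ with $(2+r)/r<\mu<\lim c'$, and $Z$ with $c(Z)/Z>\mu$. For $Z\le z\le b_j$, the right side exceeds $\mu z$. By convexity the left side is at most $z(X-\varphi(X,Y))/b_j$, and the coefficient of $z$ tends to $(2+r)/r$.

For $-s_i\le z\le Z$, homogeneity shows that the left side is at most $c'(s_i)z+O(z^2/X)$. The right side is at least $c'(s_i)z+c_0z^2$ for some $c_0>0$, uniformly in $s_i\in[\sigma/2,2\sigma]$, by compactness and $c''>0$. For large $V_0$, the candidate $(a_i,a_j)$ is therefore a strict equilibrium.

For uniqueness, let $C_i$ and $C_j$ be the players' total costs, and put $J=p-C_i/X+C_j/Y$. Best responses of $i$ maximize $J$, and those of $j$ minimize it. In any equilibrium $(\mu_i,\mu_j)$ expected costs are finite, and

$$J(a_i,a_j)\ge J(\mu_i,a_j)\ge J(\mu_i,\mu_j)\ge J(a_i,\mu_j)\ge J(a_i,a_j).$$

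All these terms are equal, so strictness forces $\mu_i=a_i$ and $\mu_j=a_j$. QED

**Proof of Proposition 3.** Take $\bar V\ge12V_0/11$. Lemma 4 gives Condition H and $\lambda V_k\ge\tau$ for all $k$. Below, $\bar V$ is enlarged finitely many times, and all constants depend only on $r$ and $c$. The method is to bound a sum of influences, as in Dobrushin's (1968) uniqueness criterion.

Let $I_{ij}^k$ be the largest absolute change in $U_i^k$ caused by changing $\theta_j$ alone. The induction claim for stage $k$ has two parts. First, from every state there is a unique SPE, which is interior and Markov. Second, if $k\ge2$, then $\sum_jI_{ij}^k\le M:=60\tau$ for all $i$. For $k=n$ this follows from Lemma 4, and the sum equals $\tau$. Assume the claim for $k+1$. The induction in the proof of Proposition 1 then gives (i)–(iv) at all states of stage $k+1$.

*Existence and uniqueness.* Fix a state of stage $k$. For any vector $h$ of probabilities that hawks win the matches, (3) defines stakes $A_m(h)$ and $B_m(h)$. They lie in $[\alpha,\alpha+3\tau]$, where $\alpha\ge11V_*/12$. They are affine in each coordinate of $h$, so replacing $h$ by $h'$ changes each of them by at most

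$$\sum_{l\ne m}I_{ml}^{k+1}\,|h_l-h'_l|.$$

Define $T_m(h)=A_m^r/(A_m^r+B_m^r)$ if match $m$ is mixed, and $T_m(h)=\bar\theta_m$ otherwise. By Lemma 4, the equilibria of the stage, pure or mixed, correspond one-to-one to the fixed points of $T$.

On the relevant range, the absolute partial derivatives of $A^r/(A^r+B^r)$ sum to at most $r/(2\alpha)\le1/V_*$. So $T$ has Lipschitz constant at most $M/V_*<1$ in the maximum norm, and it has exactly one fixed point.

*The sum of influences.* Let $e_{mj}$ be the largest absolute change in the equilibrium value of $h_m$ caused by changing $\theta_j$ alone. In a mixed match, $0\le\frac12-h_m\le\tau/V_*$ by Lemma 2. So $e_{mj}\le\frac12+\tau/V_*$ if $j$ is one of the two positions in match $m$. For any other $j$,

$$e_{mj}\le V_*^{-1}\sum_lI_{ml}^{k+1}e_{lj}.$$

Thus $R=\max_m\sum_je_{mj}$ satisfies $R\le1+2\tau/V_*+MR/V_*$, which gives $R\le9/8$ for large $\bar V$.

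For fixed types, regard the payoff in Lemma 1 as a function of the player's own stake and her rival's. Its partial derivatives are $\frac12+O(1/V_*)$ and $-\frac r4+O(1/V_*)$. This is because $\varphi$ is smooth and homogeneous of degree one, $c'^{-1}$ is $C^1$ near 1, and $X/Y=1+O(1/V_*)$. For large $\bar V$, their absolute values sum to at most $4/5$.

Changing a type outside the match $m$ of position $i$ therefore changes $U_i^k$ by at most $\frac45\sum_lI_{ml}^{k+1}e_{lj}$, where $j$ is the changed position. Changing either type inside that match changes it by at most $3\tau$, by (i) for stage $k\ge2$. Hence

$$\sum_jI_{ij}^k\le6\tau+\tfrac45\cdot\tfrac98M=M,$$

which completes the induction.

*The gap.* Change the player in position $i$ from a dove to a hawk. The probabilities in the parallel matches move by at most $\tau/V_*$, so $A_m$ and $B_m$ move by at most $M\tau/V_*$. Her rival's stake thus changes by $O(1/V_*)$, while her own falls by $B_m-A_m+O(1/V_*)$. By Lemma 1,

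$$U_i^k(0,\theta_{-i})-U_i^k(1,\theta_{-i})=\tfrac12(B_m-A_m)+\kappa+O(1/V_*).$$

The gap between stakes is zero in the final, and by (3) the gap in stage $k-1$ is an average of these differences. The errors are halved at each step, so iteration gives (8) with $K$ independent of $n$.

*Necessity of the growth condition.* Suppose that $\lim c'\le(2+r)/r$, and consider an interior equilibrium of a final that includes a hawk. Both effective efforts equal $b=rw_n/4$. She can raise her sabotage by $b$, reduce her own effective effort almost to zero, and win for sure. Her gain approaches $w_n/2+b=b(2+r)/r$, while her extra cost $c(\sigma+b)-c(\sigma)$ is strictly smaller than this. This contradicts equilibrium. QED

**Proof of Proposition 4.**

*Step 1: one match.* With stakes $X$ and $Y$, the first-order conditions for effective efforts are

$$XG'(\zeta)f'(b_i)=1=YG'(\zeta)f'(b_j),\qquad\zeta=f(b_i)-f(b_j).$$

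Let $v_k$ be the stake in stage $k$ of the all-dove equilibrium. The conditions imply that its two efforts have a common value $b^k$ and that $G'(0)>0$. Symmetry gives $G''(0)=0$. At that point the Jacobian in $(b_i,b_j)$ is therefore diagonal, with entries $v_kG'(0)f''(b^k)<0$. So the conditions have a $C^1$ solution for stakes near $(v_k,v_k)$.

Complete this solution by giving a hawk $i$ the sabotage $s_i=\eta\,c'^{-1}(X/Y)$, and by setting $x_i=b_i+s_j$. For stakes $v_k+O(\eta)$ and small $\eta$, the resulting profile is an equilibrium.

To see this, suppose that there are profitable deviations $(x',s')$ along a sequence $\eta\to0$. Their costs are bounded, and $c_\eta(s)\to\infty$ for every $s>0$, so $s'\to0$. By continuity, every limit point of $x'$ is a best response in the all-dove match. Hence $x'\to b^k$.

Put $z=s'-s_i$, which tends to zero. Near $(b^k,b^k)$, the function $Xp(b,\beta)-b$ is strongly concave in $b$ and has a Lipschitz gradient. At the candidate its partial derivatives are $0$ and $-X/Y$. For some constant $K_1$, the gain from the deviation, before sabotage costs, is therefore at most

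$$(X/Y)z+K_1z^2. \tag{A.8}$$

For a dove $z=0$, so there is no gain. For a hawk, convexity and $c''(\sigma)>0$ give a constant $c_0>0$ such that

$$c_\eta(s_i+z)-c_\eta(s_i)\ge(X/Y)z+c_0\min\{z^2/\eta,\ |z|\}.$$

This is at least (A.8) when $\eta$ and $z$ are small, a contradiction.

*Step 2: the tournament.* Suppose that play from stage $k+1$ onward has been constructed at all states, with payoffs within $O(\eta)$ of the all-dove payoff. For every vector $h$ of probabilities that hawks win, the stakes in stage $k$ are then $v_k+O(\eta)$. Step 1 maps $h$ continuously to a new vector of such probabilities, and Brouwer's theorem gives a fixed point. Select one for each state.

The resulting payoffs are again within $O(\eta)$ of the all-dove payoff, and $h=\bar\theta+O(\eta)$. Backward induction yields an interior Markov SPE.

*Step 3: the gap.* Because the Jacobian is diagonal, $\partial b_j/\partial X=0$ at $(v_k,v_k)$. By the envelope theorem, the derivative of $Xp-b_i$ with respect to $X$ at that point is $1/2$.

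Changing one player's type moves the probabilities in the parallel matches by $O(\eta)$. Continuation payoffs differ across states by $O(\eta)$, so the quantities $A$ and $B$ of her own match move by $O(\eta^2)$. Hence

$$U_i^k(0,\theta_{-i})-U_i^k(1,\theta_{-i})=\tfrac12(B-A)+\eta\kappa+o(\eta).$$

Iterating from the final gives the stated formula, so $B>A$ in every earlier mixed match when $\eta$ is small.

The first-order conditions give $Xf'(b_i)=Yf'(b_j)$. The player with the higher stake thus has the higher effective effort and is the favorite, and equal stakes give an even match. Conclusion (b) follows as in Step 6 of the proof of Proposition 1. QED
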